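\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks[4]
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pk}[1]{\mathbb{P}\left(#1\right)}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\bP}{\overline{\Phi}}
\newcommand{\bF}{\overline{F}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title[A sharp H\"usler-Reiss bound]{A Sharp H\"usler-Reiss Bound for Maxima of Weakly Dependent Bivariate Gaussian Arrays, and a Concavity Theorem in All Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract:} For independent bivariate normal vectors whose correlation tends to one at the rate $1/\ln n$, the copula of the componentwise maxima converges to a H\"usler-Reiss copula. We prove that this copula remains an asymptotic lower bound for stationary bivariate Gaussian triangular arrays, whatever their short-range correlations, provided that the correlations beyond some lag $o(n/\ln n)$ are $o(1/\ln n)$. For the bivariate limit laws of Hashorva, Peng and Weng (2015) with positive finite parameters we determine all cases of equality. For such limit laws in higher dimensions we prove the same bound when the components have a common limiting autocorrelation, and a bound with an averaged autocorrelation in general. The tool for this is a new property of H\"usler-Reiss distributions: the Legendre transform of the logarithm of the exponent function is concave in the variogram.

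\section{Introduction}

Take $n$ independent copies of a standard bivariate normal vector with correlation $\rho(n)$, and let $C_n$ be the copula of the two componentwise maxima. H\"usler and Reiss (1989) proved that if
\begin{equation}\label{HR}
(1-\rho(n))\ln n\to\lambda\in[0,\infty),
\end{equation}
then $C_n\to C_\lambda$. Here $C_0(s,t)=\min(s,t)$ and, for $\lambda>0$,
\begin{equation}\label{Cl}
C_\lambda\bigl(e^{-e^{-x}},e^{-e^{-y}}\bigr)=\exp\Bigl\{-\Phi\Bigl(\sqrt\lambda+\frac{y-x}{2\sqrt\lambda}\Bigr)e^{-x}-\Phi\Bigl(\sqrt\lambda+\frac{x-y}{2\sqrt\lambda}\Bigr)e^{-y}\Bigr\},
\end{equation}
with $\Phi$ the standard normal distribution function. The purpose of \eqref{HR} is to obtain a Gaussian model whose maxima stay dependent in the limit.

Several papers carry this model over to time series. Hsing, H\"usler and Reiss (1996) imposed the scaling \eqref{HR} on the autocorrelations of a univariate stationary array. The exceedances then form clusters, and an extremal index appears in the limit. Hashorva and Weng (2013) studied bivariate stationary arrays whose correlations at nonzero lags stay away from one. Under a Berman-type condition there are no clusters, and the limit is again $C_\lambda$. Hashorva, Peng and Weng (2015) allowed both effects at once. They assumed that the scaled correlations converge at every lag, together with a mixing and an anti-clustering condition, and obtained the $d$-variate limit
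\begin{equation}\label{HPW}
\exp\Bigl(-\sum_{i=1}^d\vartheta_i(\x)e^{-x_i}\Bigr).
\end{equation}
Each $\vartheta_i(\x)$ is the probability that an exponential variable and a Gaussian sequence satisfy a system of linear inequalities, in general infinitely many.

Formula \eqref{HPW} does not show whether the dependence created by \eqref{HR} survives the clustering. For general stationary sequences it need not. Let $Y_k,Y_k^{(1)},Y_k^{(2)}$ be independent unit Fr\'echet variables and put
\[
X_k^{(i)}=\max\Bigl\{\frac{1-\epsilon}{m}\max_{0\le j<m}Y_{k-j},\ \epsilon Y_k^{(i)}\Bigr\},\qquad i=1,2.
\]
A single observation has tail dependence coefficient $1-\epsilon$. For the limit law of the maxima the coefficient is $(1-\epsilon)/(1-\epsilon+m\epsilon)$, which is small for large $m$. The general bounds for the multivariate extremal index of Nandagopalan (1994), studied by Martins and Ferreira (2005) and Ehlert and Schlather (2008), must allow for such examples. Some recent Gaussian results limit the dependence from above: Belloni, Fang and Shen (2024) proved anti-concentration for the difference of two maxima, and Bai and Duker (2025) gave conditions for extremal independence under subordination.

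We show that for bivariate Gaussian arrays no such loss occurs. Under \eqref{HR} and the Berman-type condition \eqref{B} below, $\liminf C_n\ge C_\lambda$. Nothing else is assumed about the short-range correlations. They need not converge, they may differ between the components, and the clusters may be of unbounded size. The result comes from an exact inequality for periodic sequences. For the laws \eqref{HPW} with $d=2$ and positive finite parameters, the bound is strict unless the limiting variogram is the sum of a serial and a cross-sectional part. For $d\ge3$ we prove the corresponding bound for these laws when all components have the same limiting autocorrelation. We derive it, together with a bound for unequal autocorrelations, from a concavity theorem that holds for all H\"usler-Reiss distributions.

The proofs use several known ideas. Lemma \ref{cx} is the one-dimensional case of an inequality of Harg\'e (2004), with its equality case. Lemma \ref{dens} rests on a density formula of Chernozhukov, Chetverikov and Kato (2015), and the blocking argument is in the style of O'Brien (1987). The main step of the concavity theorem is an analogue of the Hodge-Riemann relation of degree two for simple polytopes (McMullen (1993), Timorin (1999)), though our proof does not use that theory. Concavity in the variances of the couplings is known for the mean free energy of Ising spin glasses (see Section 6.3 of arXiv:2612.47081 and the reference given there). That model has a transitive symmetry, whereas our concavity theorem requires none.

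The theorems are stated in Section 2 and proved in Section 3.

\section{Main results}

For each $n$, let $(X_{n,k}^{(1)},\ldots,X_{n,k}^{(d)})$, $k\in\Z$, be a stationary Gaussian sequence with standard normal coordinates, and write
\[
\rho_{ij}(k,n)=\E\{X_{n,0}^{(i)}X_{n,k}^{(j)}\}.
\]
We do not require $\rho_{ij}(k,n)=\rho_{ij}(-k,n)$. Put $\bP=1-\Phi$ and $\varphi=\Phi'$.

\begin{theorem}\label{th1}
Let $d=2$. Suppose that for some positive integers $l_n=o(n/\ln n)$
\begin{equation}\label{B}
\lim_{n\to\infty}\ \max_{i,j}\ \max_{l_n\le|k|\le n}|\rho_{ij}(k,n)|\ln n=0,
\end{equation}
and that $(1-\rho_{12}(k_n,n))\ln n\to\lambda\in[0,\infty)$ for some lags $|k_n|<l_n$. Then the copula $C_n$ of $(\max_{1\le k\le n}X_{n,k}^{(1)},\max_{1\le k\le n}X_{n,k}^{(2)})$ satisfies
\[
\liminf_{n\to\infty}C_n(s,t)\ge C_\lambda(s,t),\qquad s,t\in[0,1].
\]
\end{theorem}

Independent observations attain this bound. Its source is the following inequality, which involves no limit and no mixing condition.

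\begin{theorem}\label{th2}
Let $m\ge2$ and let $(X_k,Y_k)$, $k\in\Z/m\Z$, be jointly Gaussian with standard normal coordinates and with a law invariant under cyclic shifts. For $u,v\in\R$ define $a,b$ by
\[
\pk{\max_kX_k>u}=m\bP(a),\qquad \pk{\max_kY_k>v}=m\bP(b).
\]
Then
\begin{equation}\label{exact}
\pk{\max_kX_k>u,\ \max_kY_k>v}\ge m\,\pk{X_0>a,\ Y_0>b}.
\end{equation}
\end{theorem}

We turn to the limit laws. A {\it variogram} on a finite set $S$ is a matrix $\Gamma_{ab}=\Var(W_a-W_b)$, where $(W_a)_{a\in S}$ is a centered Gaussian vector. The exponent function
\begin{equation}\label{V}
V(\x;\Gamma)=\E\max_{a\in S}\exp\bigl(W_a-\tfrac12\Var W_a-x_a\bigr),\qquad \x\in\R^S,
\end{equation}
depends on $W$ only through $\Gamma$, and $e^{-V}$ is the multivariate H\"usler-Reiss distribution function (see Kabluchko (2011)). Assume now that
\begin{equation}\label{loc}
\lim_{n\to\infty}(1-\rho_{ij}(k,n))\ln n=\delta_{ij}(k)\in(0,\infty)\quad\text{whenever}\quad i\ne j\ \text{ or }\ k\ne0,
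\end{equation}
and set $\delta_{ii}(0)=0$. As limits of variograms are variograms, there is a centered Gaussian family $W_k^{(i)}$ with
\[
\Var\bigl(W_l^{(j)}-W_k^{(i)}\bigr)=4\delta_{ij}(l-k).
\]
For $\x\in\R^d$ define
\[
V_m(\x)=\E\max_{i\le d,\ 1\le k\le m}\exp\bigl(W_k^{(i)}-\tfrac12\Var W_k^{(i)}-x_i\bigr),\qquad V_\infty(\x)=\lim_{m\to\infty}\frac{V_m(\x)}{m}.
\]
The limit exists by subadditivity. Independent observations lead to the limit law $e^{-V_1}$, while \eqref{HPW} equals $e^{-V_\infty}$; see Remark \ref{rem} i). For $d=1$ and $\delta_{11}=\delta$ we write $\theta[\delta]=V_\infty(0)$. Thus $\theta_i=\theta[\delta_{ii}]$ is the extremal index of Hsing, H\"usler and Reiss (1996) for the $i$th component.

\begin{theorem}\label{th3}
Let $d=2$ and assume \eqref{loc}. Then $\theta_1$ and $\theta_2$ are both zero or both positive. In the second case
\begin{equation}\label{biv}
V_\infty(x_1,x_2)\le V_1(x_1-\ln\theta_1,\ x_2-\ln\theta_2),\qquad \x\in\R^2.
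\end{equation}
Equality holds for all $\x$ if
\begin{equation}\label{add}
\delta_{22}(k)=\delta_{11}(k)\quad\text{and}\quad\delta_{12}(k)=\delta_{12}(0)+\delta_{11}(k)\qquad\text{for all }k\in\Z.
\end{equation}
Otherwise the inequality is strict for all $\x$.
\end{theorem}

\begin{theorem}\label{th4}
Let $d\ge2$ and assume \eqref{loc}. For each $\x\in\R^d$ there is a probability vector $(q_1,\ldots,q_d)$ such that
\begin{equation}\label{mult}
V_\infty(\x)\le\theta\Bigl[\sum_{i=1}^dq_i\delta_{ii}\Bigr]\,V_1(\x).
\end{equation}
In particular, if $\delta_{11}=\cdots=\delta_{dd}$, then $V_\infty\le\theta_1V_1$. Equality holds when $\delta_{ij}(k)=\delta_{ij}(0)+\delta_{11}(k)$ for all $i,j,k$.
\end{theorem}

Theorem \ref{th4} follows from a result in which stationarity plays no role. For a probability vector $\nu$ on $S$ put
\[
L(\nu;\Gamma)=\inf_{\x\in\R^S}\bigl\{\ln V(\x;\Gamma)+\langle\nu,\x\rangle\bigr\}.
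\]

\begin{theorem}\label{th5}
{\rm i)} For every finite set $S$ and every probability vector $\nu$ on $S$, the function $\Gamma\mapsto L(\nu;\Gamma)$ is concave on the cone of variograms.

{\rm ii)} Let $q,p$ be probability vectors on finite sets $S,T$, and let $\Gamma$ be any variogram on $S\times T$. Put
\[
\Gamma'_{ij}=\sum_{k\in T}p_k\Gamma_{(i,k),(j,k)},\qquad\Gamma''_{kl}=\sum_{i\in S}q_i\Gamma_{(i,k),(i,l)}.
\]
Then
\begin{equation}\label{had}
L(q\otimes p;\Gamma)\le L(q;\Gamma')+L(p;\Gamma'').
\end{equation}
\end{theorem}

\begin{remark}\label{rem}
i) By the multivariate theorem of H\"usler and Reiss (1989), $V_m(\x)$ is the limit of $n$ times the probability that the usual normalized levels are exceeded at one of the times $1,\ldots,m$. So $V_m-V_{m-1}$ corresponds to an exceedance at time $1$ and none at times $2,\ldots,m$. In the setting of Hashorva, Peng and Weng (2015), their Lemma 3.3 (arXiv version) identifies this difference with the sum in \eqref{HPW}, restricted to the inequalities with lags below $m$. Letting $m\to\infty$ gives $V_\infty(\x)=\sum_i\vartheta_i(\x)e^{-x_i}$.

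They also allow infinite $\delta$'s. If all $\delta_{ij}(0)$ are finite, the triangle inequality for $\sqrt\delta$ shows that $\delta_{ij}(k)$ is finite exactly on a subgroup of $\Z$, the same for all $i,j$. Only these lags enter \eqref{HPW}. After relabeling them one is in the finite case, or in the case of independent observations.

ii) The margins of $e^{-V_\infty}$ are $\exp(-\theta_ie^{-x_i})$. Hence \eqref{biv} says that the copula of $e^{-V_\infty}$ is at least $C_\lambda$ with $\lambda=\delta_{12}(0)$. The bound $V_\infty\le\theta_1V_1$ says the same in dimension $d$ when $\theta_1>0$. In general, \eqref{mult} bounds the multivariate extremal index $V_\infty/V_1$ by a univariate one. We have not proved the analogue of \eqref{biv} for $d\ge3$ with unequal $\delta_{ii}$, and we leave it open.

iii) It is known that $V(\x;\Gamma)$ increases with each entry of $\Gamma$ (see Corradini and Strokorb (2024)). If all $\delta_{ii}$ coincide and $\delta_{ij}(k)=\delta_{ij}(-k)$, then the quadrilateral inequality in $L^2$ gives $\delta_{ij}(k)\le\delta_{ij}(0)+\delta_{11}(k)$, and $V_\infty\le\theta_1V_1$ already follows from this monotonicity. Without these two symmetries the entrywise comparison can fail. Inequality \eqref{had} does not need it.

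iv) The Legendre transform is essential in Theorem \ref{th5}. For $|S|=2$ and $x_1\ne x_2$, the function $\ln V(\x;\Gamma)$ is strictly increasing in $\Gamma_{12}$ with zero derivative at $\Gamma_{12}=0$, so it is not concave. Note also that, as $\epsilon\downarrow0$,
\[
\epsilon^{-1}L(\nu;\epsilon^2\Gamma)\to\inf_{\x}\Bigl\{\E\max_a(W_a-x_a)+\langle\nu,\x\rangle\Bigr\}.
\]
(Substitute $\epsilon\x$ for the upper bound, and use Jensen's inequality for the lower bound.) By Kantorovich duality the limit is Fernique's functional, the supremum of $\E W_\tau$ over random indices $\tau$ with law $\nu$. This functional is therefore concave in the covariance of $W$.
\end{remark}

\section{Proofs}

Below $Z$ denotes a standard normal variable, and a dot denotes $d/dt$. We use the theorem of Pr\'ekopa (1973) that marginals of log-concave functions are log-concave. We also use the inequality of Slepian (1962): for a centered Gaussian vector with fixed variances, the probability that all coordinates stay below given levels increases with the covariances.

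If $W_a$ belongs to a centered Gaussian family and $U_a=\exp(W_a-\frac12\Var W_a)$, then under $U_a\,d\mathbb P$ each member of the family is shifted by its covariance with $W_a$. In particular, under this tilted measure
\begin{equation}\label{tilt}
\bigl(\ln(U_b/U_a)\bigr)_b\quad\text{has the law that}\quad\bigl(W_b-W_a-\tfrac12\Var(W_b-W_a)\bigr)_b\quad\text{has under }\mathbb P.
\end{equation}
We begin with four lemmas.

\begin{lemma}\label{cx}
Let $\xi,\eta_1,\eta_2,\ldots$ be jointly Gaussian, with $\xi\sim N(0,\sigma^2)$ and $\sigma>0$. Suppose that $K=\{\eta_j\le0\text{ for all }j\}$ has positive probability, and put $\mu=\E\{\xi\mid K\}$. Then for every convex $\psi$ of polynomial growth
\[
\E\{\psi(\xi-\mu)\mid K\}\le\E\psi(\xi).
\]
If $\psi$ is not affine and equality holds, then $\xi$ is uncorrelated with every $\eta_j$.
\end{lemma}

\begin{proof}
The function $w(z)=\pk{K\mid\xi=z}$ is log-concave, by Pr\'ekopa's theorem for finitely many constraints and a monotone limit. The conditional law of $\xi-\mu$ has, with respect to the law of $\xi$, the log-concave density
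\[
g(z)=w(z+\mu)\,e^{-(\mu z+\mu^2/2)/\sigma^2}/\pk{K}.
\]
Both laws have mean zero, so $\E\{\ell(\xi)(g(\xi)-1)\}=0$ for every affine $\ell$.

Suppose that $g=1$ almost everywhere. Then $w$ agrees almost everywhere with an exponential function, which is a positive constant because $w\le1$. If $\xi$ were correlated with some $\eta_j$, then $w$ would tend to zero at $+\infty$ or at $-\infty$. So in this case equality holds and all these correlations vanish.

Otherwise $\{g>1\}$ is an interval with endpoints $z_1<z_2$. Both are finite, since otherwise some affine $\ell$ would make $\ell(g-1)$ nonnegative and not almost everywhere zero. By log-concavity $g<1$ outside $[z_1,z_2]$. Let $\ell$ be the affine function that agrees with $\psi$ at $z_1$ and $z_2$. Then $(\psi-\ell)(g-1)\le0$, which gives the inequality. Equality forces $\psi=\ell$ outside $[z_1,z_2]$, and then $\psi$ is affine by convexity.
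\end{proof}

\begin{lemma}\label{dens}
Let $\bF$ and $f$ be the survival function and the density of the maximum of $m$ jointly Gaussian standard normal variables. Then $\bF/\bP$ is nondecreasing, and for $m\ge2$
\[
f(x)\le m\varphi\Bigl(\bP^{-1}\bigl(\bF(x)/m\bigr)\Bigr)\le1+\sqrt{2\ln m}.
\]
\end{lemma}

\begin{proof}
Discard repeated variables, call the others $X_k$, and let $r_{jk}$ be their correlations. Splitting according to the position of the maximum gives $f=\varphi G$, where
\[
G(x)=\sum_k\pk{X_j-r_{jk}X_k\le(1-r_{jk})x\text{ for all }j}
\]
is nondecreasing. Hence $\bF(x)/\bP(x)=\E\{G(Z)\mid Z>x\}$ is nondecreasing and at least $G(x)$. Put $y=\bP^{-1}(\bF(x)/m)$. Then $y\ge x$ by the union bound, and since $\varphi/\bP$ increases,
\[
f(x)\le\bF(x)\frac{\varphi(x)}{\bP(x)}\le\bF(x)\frac{\varphi(y)}{\bP(y)}=m\varphi(y).
\]
Finally, $y\ge y_0:=\bP^{-1}(1/m)\in[0,\sqrt{2\ln m}]$, so $m\varphi(y)\le\varphi(y_0)/\bP(y_0)\le1+y_0$.
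\end{proof}

\begin{lemma}\label{block}
Let $0<\varepsilon_n=o(1/\ln n)$. Consider at most $n$ jointly Gaussian pairs $(X_k,Y_k)$ with standard normal coordinates. Suppose that they are divided into blocks and that all correlations between different blocks lie in $[-\varepsilon_n,\varepsilon_n]$. Let $B_s$ be the event that $X_k>u$ or $Y_k>v$ for some $k$ in block $s$. Then
\[
\Bigl|\pk{\textstyle\bigcap_sB_s^c}-\prod_s\pk{B_s^c}\Bigr|\to0\quad\text{as}\quad n\to\infty,
\]
uniformly over $u,v$ and over all such families.
\end{lemma}

\begin{proof}
At a cost of $O(1/n)$ we may assume $u,v\le2\sqrt{\ln n}$. For the maximum of one component over one block, Lemma \ref{dens} and the bound $\varphi(x)/\bP(x)\le1+x_+$ give
\[
|\bF(u-z)-\bF(u)|\le\bF(u)\Bigl|\frac{\bP(u-z)}{\bP(u)}-1\Bigr|\le\bF(u)\Bigl(e^{|z|(1+2\sqrt{\ln n}+|z|)}-1\Bigr).
\]
Add $\sqrt{\varepsilon_n}Z_s$ to all variables of block $s$, where the $Z_s$ are standard normal and independent of the family. Whatever the joint law of the $Z_s$, the probability of no exceedance changes by at most $\eta_n\Lambda$, where
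\[
\Lambda=\sum_s\pk{B_s},\qquad\eta_n=2\,\E\Bigl\{e^{\sqrt{\varepsilon_n}|Z|(1+2\sqrt{\ln n})+\varepsilon_nZ^2}-1\Bigr\}\to0.
\]
The same holds for the family that has the same block laws and independent blocks.

Perturb one of these two families with equal $Z_s$ and the other with independent $Z_s$. The covariances within blocks then agree, and between blocks they are larger for the family with equal $Z_s$. Applying Slepian's inequality for both choices gives
\[
\Bigl|\pk{\textstyle\bigcap_sB_s^c}-\prod_s\pk{B_s^c}\Bigr|\le2\eta_n\Lambda.
\]
This suffices if $\Lambda\le\eta_n^{-1/2}$. Otherwise apply the bound to a subcollection of blocks whose probabilities sum to a number in $[\eta_n^{-1/2},\eta_n^{-1/2}+1]$. It shows that both terms in the lemma are at most $\exp(-\eta_n^{-1/2})+2\eta_n(\eta_n^{-1/2}+1)$.
\end{proof}

For the last lemma let $S=\{1,\ldots,N\}$ with $N\ge2$. Call $\Gamma$ {\it nondegenerate} if $(W_j-W_i)_{j\ne i}$ has a nonsingular covariance matrix. For such $\Gamma$ we may choose $W$ itself with a nonsingular covariance $\Sigma$, so $V$ is smooth in $(\x,\Gamma)$. Put
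\[
D_i=-\partial/\partial x_i,\qquad w_i=D_iV,\qquad w_{ij}=-D_iD_jV\quad(i\ne j).
\]
By \eqref{tilt},
\begin{equation}\label{wi}
w_i(\x)=e^{-x_i}\,\pk{W_j-W_i\le x_j-x_i+\Gamma_{ij}/2\ \text{ for all }j\ne i},
\end{equation}
and $w_{ij}=\partial w_i/\partial x_j$. Thus $w_i$ and $w_{ij}$ are positive, and they are log-concave in $\x$ by Pr\'ekopa's theorem. Adding $c$ to all $x_i$ multiplies $V$ by $e^{-c}$. Hence, on $V$ and all its derivatives,
\begin{equation}\label{euler}
\sum_iD_i=1,\qquad D_i^2=D_i-\sum_{j\ne i}D_iD_j.
\end{equation}
Along a path of covariances, the heat equation and \eqref{euler} give
\begin{equation}\label{heat}
\dot V=\frac12\sum_{i,j}\dot\Sigma_{ij}D_iD_jV-\frac12\sum_i\dot\Sigma_{ii}D_iV=-\frac12\sum_{i<j}\dot\Gamma_{ij}D_iD_jV.
\end{equation}

\begin{lemma}\label{hodge}
Let $\Gamma$ be nondegenerate and fix $\x\in\R^N$. For any real numbers $b_{ij}$, $i<j$, there is $\y\in\R^N$ such that the operator
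\[
\mathcal P=\sum_iy_iD_i-\sum_{i<j}b_{ij}D_iD_j
\]
satisfies $\mathcal P^2V(\x;\Gamma)\le0$.
\end{lemma}

\begin{proof}
For a real $N\times N$ matrix $A$ define the constant coefficient operators $a_i=\sum_jA_{ij}D_j$ and $\mathcal P_A=\sum_iD_ia_i$. By \eqref{euler},
\[
\mathcal P_A=\sum_iA_{ii}D_i-\sum_{i<j}b_{ij}(A)D_iD_j,\qquad b_{ij}(A)=A_{ii}+A_{jj}-A_{ij}-A_{ji}.
\]
These operators commute, so Lagrange's identity applies:
\[
\Bigl(\sum_iD_i\Bigr)\Bigl(\sum_iD_ia_i^2\Bigr)-\Bigl(\sum_iD_ia_i\Bigr)^2=\sum_{i<j}D_iD_j(a_i-a_j)^2.
\]
Letting it act on $V$, we obtain
\begin{equation}\label{lag}
\mathcal P_A^2V=\sum_ia_i^2w_i+\sum_{i<j}(a_i-a_j)^2w_{ij}.
\end{equation}
If $w$ is positive and log-concave and $a$ is a directional derivative, then $a^2w\le(aw)^2/w$. So every term on the right of \eqref{lag} is nonpositive at $\x$, provided that
\begin{equation}\label{prim}
a_iw_i(\x)=0\quad\text{for all }i,\qquad(a_i-a_j)w_{ij}(\x)=0\quad\text{for all }i<j.
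\end{equation}
It remains to find $A$ that satisfies \eqref{prim} and $b_{ij}(A)=b_{ij}$ for $i<j$. These are $N+2\binom N2=N^2$ linear equations in $N^2$ unknowns. It is enough to show that the homogeneous system has only the solution $A=0$.

So suppose that \eqref{prim} holds and that all $b_{ij}(A)$ vanish. Then $\mathcal P_A$ acts as the directional derivative $\sum_iA_{ii}D_i$. Since $V$ is convex, $\mathcal P_A^2V(\x)\ge0$. All terms in \eqref{lag} therefore vanish at $\x$, and in particular $a_i^2\ln w_i(\x)=0$.

Let $Y=(W_j-W_i)_{j\ne i}$, with covariance $\Sigma_i$. The Hessian of $\boldsymbol z\mapsto\ln\pk{Y\le\boldsymbol z}$ is
\[
\Sigma_i^{-1}\bigl(\Cov(Y\mid Y\le\boldsymbol z)-\Sigma_i\bigr)\Sigma_i^{-1}.
\]
It is negative definite by Lemma \ref{cx} with $\psi(z)=z^2$, because every nonzero linear form in $Y$ is correlated with some coordinate of $Y$. By \eqref{wi}, $a_i^2\ln w_i(\x)=0$ thus forces the $i$th row of $A$ to be constant, say equal to $c_i$. Then $a_iw_i=c_iw_i$ by \eqref{euler}, and \eqref{prim} gives $c_i=0$.
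\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
For fixed $u,v$, both sides of \eqref{exact} are continuous in the covariance. Mixing in a small independent white noise, we may assume that the covariance of all $2m$ variables is nonsingular. Write $\E X_0Y_0=\cos\alpha$ with $0<\alpha<\pi$. For $0\le t\le\alpha$ put
\[
X_k(t)=X_k\cos t+\frac{Y_k-X_k\cos\alpha}{\sin\alpha}\sin t,\qquad M(t)=\max_kX_k(t).
\]
Then $X_k(0)=X_k$ and $X_k(\alpha)=Y_k$. For each $t$ and $k$, the variables $X_k(t)$ and $\dot X_k(t)$ are independent and standard normal. Define
\[
h(t,x)=\bP^{-1}\bigl(\pk{M(t)>x}/m\bigr),\qquad R(t)=h(t,M(t)).
\]
The function $h$ is smooth, and $0<\partial_xh\le1$ by Lemma \ref{dens}. The paths of $R$ are Lipschitz. For every $t$, $R(t)$ has density $m\varphi$ on $(y_0,\infty)$, where $y_0=\bP^{-1}(1/m)$. Also $h(0,u)=a$ and $h(\alpha,v)=b$.

Fix $t\in(0,\alpha)$. Almost surely the maximizing index is unique, so $\dot R=\partial_th+\partial_xh\,\dot M$ exists. Let $g$ be smooth, with $g'$ compactly supported in $(y_0,\infty)$. Then $g\circ h$ has bounded first derivatives, and $M$ has an integrable Lipschitz constant. We may therefore differentiate the constant function $\E g(R(t))$ under the expectation, which gives $\E\{g'(R(t))\dot R(t)\}=0$. Since $R(t)$ and $M(t)$ generate the same $\sigma$-field, it follows that
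\begin{equation}\label{center}
\dot R(t)=\partial_xh(t,M(t))\,\bigl(\dot M(t)-\E\{\dot M(t)\mid M(t)\}\bigr).
\end{equation}
By cyclic invariance, the law of $\dot M(t)$ given $M(t)=x$ is the law of $\dot X_0(t)$ given that $X_0(t)=x$ and that $X_k(t)\le x$ for all $k$. Apply Lemma \ref{cx} to the Gaussian law conditioned on $X_0(t)=x$. Together with \eqref{center} and $0<\partial_xh\le1$, it yields
\begin{equation}\label{vel}
\E\{(\dot R(t)-z)_+\mid R(t)\}\le\E(Z-z)_+,\qquad z\in\R.
\end{equation}

Let $c(t)$ be the linear combination of $\cos t$ and $\sin t$ with $c(0)=a$ and $c(\alpha)=b$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[\epsilon,\infty)$. By \eqref{vel} and the form of the density of $R(t)$,
\begin{align*}
\E\bigl(\chi(R(\alpha)-b)-\chi(R(0)-a)\bigr)_+&\le\int_0^\alpha\E\bigl\{\chi'(R(t)-c(t))\,(\dot R(t)-\dot c(t))_+\bigr\}\,dt\\
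&\le m\int_0^\alpha\E\chi'(Z-c(t))\ \E(Z-\dot c(t))_+\,dt.
\end{align*}
Letting $\epsilon\downarrow0$, we get
\[
\pk{R(0)\le a,\ R(\alpha)>b}\le m\int_0^\alpha\varphi(c(t))\,\E(Z-\dot c(t))_+\,dt.
\]
By Rice's formula, the integral is the expected number of upcrossings of zero by $X_0(t)-c(t)$ in $[0,\alpha]$. This function is a linear combination of $\cos t$ and $\sin t$, and $\alpha<\pi$, so it almost surely has at most one zero there. The integral therefore equals $\pk{X_0\le a,Y_0>b}$. Subtracting both sides from $\pk{R(\alpha)>b}=m\pk{Y_0>b}$ gives \eqref{exact}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
We replace the array by independent copies of a periodic sequence. Write $l=l_n$. Since $l=o(n/\ln n)$, there are integers $J=J_n\to\infty$ and multiples $m=m_n$ of $Jl$ such that $Jl\ln n=o(m)$ and $m=o(n)$. Put
\[
Q=[n/m],\qquad r=(J-1)l,\qquad N=Qm/(Jl).
\]
Fix a smooth, even, positive definite function $\omega$ with $\omega(0)=1$ that vanishes outside $(-1/2,1/2)$. The product $\rho_{ij}(k,n)\omega(k/m)$ is a matrix covariance function on $\Z$ that vanishes for $|k|\ge m/2$. Its spectral density is nonnegative definite at every frequency, in particular at the multiples of $2\pi/m$. Its values for $|k|\le m/2$ therefore define a stationary Gaussian sequence on $\Z/m\Z$.

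Let $G$ be the distribution function of the two maxima over this cycle, and $F$ that of the two maxima of the original row over $1,\ldots,n$. We claim that
\begin{equation}\label{approx}
\sup_{u,v}|F(u,v)-G(u,v)^Q|\to0.
\end{equation}
Let $F_r$ and $G_r$ be the corresponding distribution functions for $r$ consecutive indices.

Fix $u,v$. Cut the index set into consecutive intervals of length $l$ and color them periodically with $J$ colors. The events ``there is an exceedance, and all exceedances have color $j$'' are disjoint. So some color can be deleted while changing the probability of no exceedance by at most $1/J$. For $Q$ independent cycles, this leaves $N$ blocks of length $r$. For the original row it leaves $N'\sim N$ such blocks and at most two shorter ones. In both cases Lemma \ref{block} applies, by \eqref{B}. For the original row the product in that lemma lies between $F_r^{N'+2}$ and $F_r^{N'}$. Both are $F_r^N+o(1)$, because the ratios of the exponents tend to one. Hence, uniformly in $u,v$,
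\[
F=F_r^N+o(1),\qquad G^Q=G_r^N+o(1).
\]

The functions $F_r^N$ and $G_r^N$ belong to two families of $N$ independent blocks. Their covariances differ by at most $\Delta=O(r^2/m^2)=o(1/\ln^2n)$. Add one common $N(0,\Delta)$ variable to all coordinates of one family, and independent $N(0,\Delta)$ variables to the coordinates of the other. By Slepian's inequality the first perturbed family has the larger distribution function. The largest perturbation is $O_{\mathbb P}(\sqrt{\Delta\ln n})=o_{\mathbb P}(1/\sqrt{\ln n})$, so by the density bound of Lemma \ref{dens} each distribution function changes by $o(1)$, uniformly. Exchanging the two families gives $F_r^N=G_r^N+o(1)$, and \eqref{approx} follows.

Now fix $s,t\in(0,1)$, the other cases being trivial. Choose $u,v$ at which the margins of $G^Q$ equal $s$ and $t$. Copulas are Lipschitz, so \eqref{approx} gives $C_n(s,t)=G(u,v)^Q+o(1)$. Shift the second component of the cycle by $k_n$, which does not change its maximum, and call the resulting sequence $(X_k,Y_k)$. Then
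\[
\E X_0Y_0=\rho_{12}(k_n,n)\,\omega(k_n/m)=\rho_{12}(k_n,n)+o(1/\ln n).
\]
The numbers $a,b$ of Theorem \ref{th2} satisfy $m\bP(a)=1-s^{1/Q}$ and $m\bP(b)=1-t^{1/Q}$. So $n\bP(a)\to-\ln s$ and $n\bP(b)\to-\ln t$. By the theorem of H\"usler and Reiss,
\[
n\,\pk{X_0>a\text{ or }Y_0>b}\to-\ln C_\lambda(s,t).
\]
Finally, \eqref{exact} gives $1-G(u,v)\le m\,\pk{X_0>a\text{ or }Y_0>b}$. Since $Qm\sim n$ and $Q\to\infty$, we conclude that $\liminf G(u,v)^Q\ge C_\lambda(s,t)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
Put $\xi_k=W_k^{(2)}-W_k^{(1)}$, which has variance $\sigma^2=4\delta_{12}(0)$. For $0\le t\le1$ define
\[
W_k(t)=W_k^{(1)}+t\xi_k,\qquad U_k(t)=e^{W_k(t)-\frac12\Var W_k(t)},\qquad N_m(t)=\max_{1\le k\le m}U_k(t),
\]
\[
K_t=\bigl\{W_j(t)-W_0(t)\le\tfrac12\Var(W_j(t)-W_0(t))\ \text{ for all }j\in\Z\bigr\}.
\]
For all but countably many $t$, the differences $W_j(t)-W_k(t)$, $j\ne k$, have positive variance. The maximizing index is then almost surely unique.

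Fix such a $t$. On the event that the maximizing index is $k$, we have $\dot N_m/N_m=\xi_k-\Cov(\xi_k,W_k(t))$. Tilt by $U_k(t)$, which removes the covariance term, and use \eqref{tilt} and the stationarity of the increments. For every continuous $\psi$ of linear growth this gives
\begin{equation}\label{palm}
\frac1m\E\bigl\{N_m(t)\,\psi(\dot N_m(t)/N_m(t))\bigr\}=\frac1m\sum_{k=1}^m\E\{\psi(\xi_0);K_t^{k,m}\}\to\E\{\psi(\xi_0);K_t\}
\end{equation}
as $m\to\infty$. Here $K_t^{k,m}$ is defined like $K_t$, with $j$ restricted to $1-k\le j\le m-k$. The terms are bounded by $\E|\psi(\xi_0)|$.

Let $\theta(t)=\lim_m\E N_m(t)/m$, so that $\theta(0)=\theta_1$ and $\theta(1)=\theta_2$. Take $\psi=1$ and $\psi(z)=z$ in \eqref{palm}. By dominated convergence $\theta$ is Lipschitz, and for almost every $t$
\begin{equation}\label{theta}
\theta(t)=\pk{K_t},\qquad\dot\theta(t)=\E\{\xi_0;K_t\}.
\end{equation}
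Among events of given probability, $|\E\{\xi_0;K\}|$ is largest for a tail event of $\xi_0$. So $|\dot\theta|\le\sigma\varphi(\Phi^{-1}(\theta))$, and $\Phi^{-1}(\theta(t))$ is $\sigma$-Lipschitz on every interval where $0<\theta<1$. It cannot tend to $-\infty$ on such an interval. Hence $\theta$ vanishes everywhere or nowhere, which proves the first assertion.

Suppose that $\theta>0$. Put $N^*(t)=\exp(a+t(b+\xi_0))$ and $\tau(t)=\E N^*(t)$, with $a,b$ chosen so that $\tau(0)=\theta_1e^{-x_1}$ and $\tau(1)=\theta_2e^{-x_2}$. Since $N^*$ is monotone in $t$ and $\dot\tau/\tau=b+\sigma^2t$, tilting gives
\begin{align}
V_1(x_1-\ln\theta_1,x_2-\ln\theta_2)&=\E\max\{N^*(0),N^*(1)\}=\tau(0)+\int_0^1\E(\dot N^*)_+\,dt\notag\\
&=\tau(0)+\int_0^1\tau\,\E(\dot\tau/\tau+\xi_0)_+\,dt.\label{model}
\end{align}
The function $c=\tau/\theta$ is Lipschitz, with $c(0)=e^{-x_1}$ and $c(1)=e^{-x_2}$. Thus
\[
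V_m(\x)=\E\max\{c(0)N_m(0),c(1)N_m(1)\}\le c(0)\E N_m(0)+\int_0^1\E(\dot cN_m+c\dot N_m)_+\,dt.
\]
Divide by $m$ and use \eqref{palm}. By \eqref{theta} we have $\dot c/c=\dot\tau/\tau-\E\{\xi_0\mid K_t\}$, so
\begin{equation}\label{upper}
V_\infty(\x)\le\tau(0)+\int_0^1\tau\,\E\bigl\{\bigl(\dot\tau/\tau+\xi_0-\E\{\xi_0\mid K_t\}\bigr)_+\bigm|K_t\bigr\}\,dt.
\end{equation}
By Lemma \ref{cx}, the integrand in \eqref{upper} is at most that in \eqref{model}. This proves \eqref{biv}.

Suppose that equality holds at some $\x$. By Lemma \ref{cx}, $\Cov(\xi_0,W_j(t)-W_0(t))=0$ for all $j$ and almost all $t$. This covariance is affine in $t$, so
\[
\Cov\bigl(\xi_0,W_j^{(1)}-W_0^{(1)}\bigr)=0\quad\text{and}\quad\Cov(\xi_0,\xi_j-\xi_0)=0.
\]
As $\xi_j$ and $\xi_0$ have the same variance, the second identity gives $\xi_j=\xi_0$. The first then gives \eqref{add}.

Conversely, under \eqref{add} we may take $W_k^{(2)}=W_k^{(1)}+\xi$ with $\xi$ independent of $W^{(1)}$. The expectation defining $V_m$ then factorizes, so $V_\infty=\theta_1V_1$ and $\theta_2=\theta_1$.
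\end{proof}

\begin{proof}[Proof of Theorem \ref{th5}]
Indices of zero mass can be deleted by letting their $x_a$ tend to $+\infty$. So we assume that all masses are positive, and we omit the trivial case of a one-point set. Minimizing first over common shifts of the coordinates shows that
\begin{equation}\label{Lalt}
L(\nu;\Gamma)=\min_{\x}\bigl\{V(\x;\Gamma)+\langle\nu,\x\rangle\bigr\}-1.
\end{equation}
Since $\max_ae^{-x_a}\le V\le\sum_ae^{-x_a}$, the minimum is attained in a compact set that does not depend on $\Gamma$. Hence $L(\nu;\cdot)$ is continuous, and in both parts we may assume that $\Gamma$ is nondegenerate.

i) Let $B$ be symmetric with zero diagonal, and let $\x$ be a minimizer in \eqref{Lalt}. Take $\y$ from Lemma \ref{hodge} with $b_{ij}=B_{ij}/2$. For small $|t|$,
\[
L(\nu;\Gamma+tB)\le g(t):=V(\x-t\y;\Gamma+tB)+\langle\nu,\x-t\y\rangle-1,
\]
with equality at $t=0$. By \eqref{heat}, differentiating the first term of $g$ in $t$ amounts to applying $\mathcal P$. So $g''(0)=\mathcal P^2V(\x;\Gamma)\le0$, and
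\[
\limsup_{t\to0}\frac{L(\nu;\Gamma+tB)+L(\nu;\Gamma-tB)-2L(\nu;\Gamma)}{t^2}\le0.
\]
This holds at every nondegenerate $\Gamma$ and in every direction $B$. A continuous function with this property is concave.

ii) Let $\x'$ and $\x''$ be minimizers in \eqref{Lalt} for $(q,\Gamma')$ and $(p,\Gamma'')$. We use primes for the functions $w$ of these two variograms, evaluated at these points. Then $w'_i=q_i$ and $w''_k=p_k$, and both exponent functions equal one by \eqref{euler}.

Let $\Gamma^0$ be the variogram of $W'_i+W''_k$, where $W'$ and $W''$ are independent with variograms $\Gamma'$ and $\Gamma''$. Put $x_{(i,k)}=x'_i+x''_k$. By independence, $V(\x;\Gamma^0)=1$ and $D_{(i,k)}V(\x;\Gamma^0)=q_ip_k$. Since $V$ is convex, $\x$ is a minimizer for $(q\otimes p,\Gamma^0)$. Therefore
\[
L(q\otimes p;\Gamma^0)=L(q;\Gamma')+L(p;\Gamma'').
\]
The variogram $\Gamma^t=(1-t)\Gamma^0+t\Gamma$ is nondegenerate for $0<t\le1$. By part i), \eqref{Lalt} and \eqref{heat},
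\begin{align}
L(q\otimes p;\Gamma)-L(q\otimes p;\Gamma^0)&\le\frac{V(\x;\Gamma^t)-V(\x;\Gamma^0)}{t}\notag\\
&=\frac1{2t}\int_0^t\sum_{\{a,b\}}(\Gamma-\Gamma^0)_{ab}\,w_{ab}(\x;\Gamma^s)\,ds,\label{tangent}
\end{align}
where the sum is over pairs of distinct points of $S\times T$.

We compute the limit of $w_{ab}$ as $s\downarrow0$. For a Gaussian vector $W$ with variogram $\Gamma^s$, put $\zeta_c=W_c-W_a-\Gamma^s_{ac}/2-x_c+x_a$. By \eqref{wi}, $w_{ab}$ is $e^{-x_a}$ times the density of $\zeta_b$ at zero times
\[
\pk{\zeta_c\le0\text{ for all }c\ne a,b\mid\zeta_b=0}.
\]
Both $\Gamma'$ and $\Gamma''$ are nondegenerate. So the variables $W'_i+W''_k$ are the vertices of a product of two simplices in $L^2$, and no three of them are collinear. All the conditional variances are thus positive at $s=0$ too, and the expression for $w_{ab}$ is continuous there.

At $s=0$ and for $a=(i,k)$ we have $\zeta_{(j,l)}=\zeta_{(j,k)}+\zeta_{(i,l)}$, with independent summands. For $j\ne i$ and $l\ne k$, the limits are therefore
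\[
w_{(i,k),(j,k)}=w'_{ij}\,p_k,\qquad w_{(i,k),(i,l)}=q_i\,w''_{kl},\qquad w_{(i,k),(j,l)}=0.
\]
The last one vanishes because, given that their sum is zero, the two summands are both nonpositive with probability zero. Consequently, as $t\downarrow0$, the right side of \eqref{tangent} tends to
\[
\frac12\sum_{\{i,j\}}w'_{ij}\sum_kp_k\bigl(\Gamma_{(i,k),(j,k)}-\Gamma'_{ij}\bigr)+\frac12\sum_{\{k,l\}}w''_{kl}\sum_iq_i\bigl(\Gamma_{(i,k),(i,l)}-\Gamma''_{kl}\bigr)=0.
\]
This proves \eqref{had}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th4}]
Fix $\x$; we may assume $V_\infty(\x)>0$. Let $\Gamma$ be the variogram of $W_k^{(i)}$ on $\{1,\ldots,d\}\times\{1,\ldots,m\}$, and put $U_{ik}=\exp(W_k^{(i)}-\frac12\Var W_k^{(i)})$. Let $A_{ik}$ be the event that $(i,k)$ maximizes $e^{-x_j}U_{jl}$ over this set. By \eqref{loc} these events form a partition up to null sets. By \eqref{tilt} and the stationarity of the increments,
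\[
\E\{U_{ik};A_{ik}\}\ge\kappa_i:=\pk{W_l^{(j)}-W_0^{(i)}\le x_j-x_i+2\delta_{ij}(l)\ \text{ for all }j\le d,\ l\in\Z},
\]
and the left side tends to $\kappa_i$ as $\min(k,m-k)\to\infty$. Since $V_m(\x)=\sum_{i,k}e^{-x_i}\E\{U_{ik};A_{ik}\}$, we obtain $V_\infty(\x)=\sum_i\kappa_ie^{-x_i}$.

Put $q_i=\kappa_ie^{-x_i}/V_\infty(\x)$, and let $p$ be uniform on $\{1,\ldots,m\}$. For any $\y=(y_{ik})$,
\[
V(\y;\Gamma)\ge\sum_{i,k}e^{-y_{ik}}\E\{U_{ik};A_{ik}\}\ge mV_\infty(\x)\sum_{i,k}q_ip_k\,e^{x_i-y_{ik}}.
\]
By Jensen's inequality it follows that
\[
L(q\otimes p;\Gamma)\ge\ln\bigl(mV_\infty(\x)\bigr)+\langle q,\x\rangle.
\]
On the other hand, here $\Gamma'_{ij}=4\delta_{ij}(0)$ and $\Gamma''_{kl}=4\sum_iq_i\delta_{ii}(l-k)$. So \eqref{had} and the definition of $L$ give
\[
L(q\otimes p;\Gamma)\le\ln V_1(\x)+\langle q,\x\rangle+\ln V(\boldsymbol 0;\Gamma'').
\]
Thus $V_\infty(\x)\le V_1(\x)\,V(\boldsymbol 0;\Gamma'')/m$. The vector $q$ does not depend on $m$, and letting $m\to\infty$ proves \eqref{mult}. In the additive case the expectation defining $V_m$ factorizes, as in the proof of Theorem \ref{th3}, and equality holds.
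\end{proof}

\section*{References}
\begin{itemize}
\itemindent -.35in

\item[] S. Bai and M.-C. Duker (2025). On extremes for Gaussian subordination. arXiv:2510.10578.

\item[] A. Belloni, E.X. Fang and S. Shen (2024). Anti-concentration inequalities for the difference of maxima of Gaussian random vectors. arXiv:2408.13348.

\item[] V. Chernozhukov, D. Chetverikov and K. Kato (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. {\it Probab. Theory Related Fields} {\bf 162}, 47--70.

\item[] M. Corradini and K. Strokorb (2024). Stochastic ordering in multivariate extremes. {\it Extremes} {\bf 27}, 357--396.

\item[] A. Ehlert and M. Schlather (2008). Capturing the multivariate extremal index: bounds and interconnections. {\it Extremes} {\bf 11}, 353--377.

\item[] G. Harg\'e (2004). A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. {\it Probab. Theory Related Fields} {\bf 130}, 415--440.

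\item[] E. Hashorva, L. Peng and Z. Weng (2015). Maxima of a triangular array of multivariate Gaussian sequence. {\it Statist. Probab. Lett.} {\bf 103}, 62--72. arXiv:1402.5607.

\item[] E. Hashorva and Z. Weng (2013). Limit laws for extremes of dependent stationary Gaussian arrays. {\it Statist. Probab. Lett.} {\bf 83}, 320--330.

\item[] T. Hsing, J. H\"usler and R.-D. Reiss (1996). The extremes of a triangular array of normal random variables. {\it Ann. Appl. Probab.} {\bf 6}, 671--686.

\item[] J. H\"usler and R.-D. Reiss (1989). Maxima of normal random vectors: between independence and complete dependence. {\it Statist. Probab. Lett.} {\bf 7}, 283--286.

\item[] Z. Kabluchko (2011). Extremes of independent Gaussian processes. {\it Extremes} {\bf 14}, 285--310.

\item[] A.P. Martins and H. Ferreira (2005). The multivariate extremal index and the dependence structure of a multivariate extreme value distribution. {\it Test} {\bf 14}, 433--448.

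\item[] P. McMullen (1993). On simple polytopes. {\it Invent. Math.} {\bf 113}, 419--444.

\item[] S. Nandagopalan (1994). On the multivariate extremal index. {\it J. Res. Natl. Inst. Stand. Technol.} {\bf 99}, 543--550.

\item[] G.L. O'Brien (1987). Extreme values for stationary and Markov sequences. {\it Ann. Probab.} {\bf 15}, 281--291.

\item[] A. Pr\'ekopa (1973). On logarithmic concave measures and functions. {\it Acta Sci. Math. (Szeged)} {\bf 34}, 335--343.

\item[] Replica symmetry breaking in long-range spin glasses: the Dyson hierarchical model and the one-dimensional ring, with and without a random field. Preprint, arXiv:2612.47081.

\item[] D. Slepian (1962). The one-sided barrier problem for Gaussian noise. {\it Bell System Tech. J.} {\bf 41}, 463--501.

\item[] V.A. Timorin (1999). An analogue of the Hodge-Riemann relations for simple convex polytopes. {\it Russian Math. Surveys} {\bf 54}, 381--426.

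\end{itemize}
\end{document}
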